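# Prox-regular sweeping processes with a maximal monotone drift: an exact criterion for solutions with linearly bounded reaction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the inclusion $\dot x\in g-Ax-N_{C(t)}(x)$ in a Hilbert space, where $A$ is maximal monotone and the sets $C(t)$ are uniformly prox-regular, with distance functions that are right-continuous in time. We characterize when this inclusion has, for all admissible initial data and all integrable $g$, an integral solution whose normal reaction is linearly bounded in terms of $g$ and $x$. The criterion consists of an error bound for $C(t)\cap\overline{\operatorname{dom}A}$ and a bound on the distance from the orbits of the semigroup generated by $-A$ to this set. Under the criterion the solution is unique, and every strong solution coincides with it. Neither the inclusion $C(t)\subset\operatorname{dom}A$ nor a bound for $A$ on $C(t)$ is required. As a particular case, the existence theorem of Adly and Le holds with integrable coefficients, and its solution is unique without any interior condition.

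## KEYWORDS

Sweeping process; maximal monotone operator; prox-regular set; nonlinear semigroup; error bound

## 1. Introduction

Moreau's sweeping process [1] describes a point pushed by a moving convex subset $C(t)$ of a Hilbert space $H$ according to the law $\dot x(t)\in-N_{C(t)}(x(t))$. Its theory has been extended to prox-regular sets and Lipschitz perturbations [2–5]. This paper concerns the problem

$$
\begin{cases}\dot x(t)\in g(t)-Ax(t)-N_{C(t)}(x(t))\quad\text{a.e. }t\in[s,T],\\ x(s)=x_s,\end{cases}\tag{1}
$$

in which $A:H\rightrightarrows H$ is maximal monotone, $C(t)$ is prox-regular and $g$ is integrable.

For a fixed convex set, Rockafellar's sum theorem [6] applies under an interior condition; see [7] for recent applications. Adly and Le [8] showed that this condition is insufficient for prox-regular sets. Their main result [8, Theorem 3.2] gives an absolutely continuous solution when $g=0$, the map $C(\cdot)$ is absolutely continuous for the Hausdorff distance, and

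$$
C(t)\subset\operatorname{dom}A,\qquad \|A^0x\|\le\alpha(t)\|x\|+\beta(t)\ \text{ on }C(t),\qquad \alpha,\beta\in L^2(0,T).
$$

Here $A^0$ is the minimal section of $A$. They obtain uniqueness when $C(t)\subset\operatorname{int}(\operatorname{dom}A)$, or when the whole of $A$ is locally bounded on the union of the sets $C(t)$. Related later work treats fixed prox-regular sets with a Lipschitz drift [9], a sweeping process coupled with a separate maximal monotone inclusion [10], and the constraint $C=\overline{\operatorname{dom}A}$ in finite dimension [11]. To our knowledge, [8] remains the closest result for (1).

The above hypotheses are restrictive when $A$ is a differential operator, since the constraint itself must then impose regularity. We replace the size of $A$ by the speed at which its flow leaves the constraint. Let $S(\cdot)$ be the semigroup generated by $-A$ on $D:=\overline{\operatorname{dom}A}$, and let $E(t):=C(t)\cap D$. Our conditions are

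$$
d(y,E(t))\le\kappa\,d(y,C(t))\qquad\text{for }t\in[0,T),\ y\in D,\ d(y,E(t))<\delta,\tag{2}
$$

$$
d(S(t-s)x,E(t))\le(1+\|x\|)\int_s^t\rho\qquad\text{for }0\le s\le t\le T,\ x\in E(s),\tag{3}
$$

with $\kappa\ge1$, $\delta>0$ and $\rho\ge0$ integrable. For uniformly prox-regular sets with right-continuous distance functions, we prove the following.

- Under (2) and (3), problem (1) has a unique integral solution for every $x_s\in E(s)$. It admits a reaction $n(t)\in N_{C(t)}(x(t))$ with
$$
\|n(t)\|\le\kappa\big(\|g(t)\|+\rho(t)(1+\|x(t)\|)\big)\quad\text{a.e.}\tag{4}
$$
(Theorem 3.2). Every strong solution equals this one, even if its reaction is not assumed integrable (Theorem 3.3).
- Conversely, solvability for all data with a bound of the form (4) implies (2) and (3), with an arbitrarily small loss in $\kappa$ (Theorem 4.3).

The theorem of [8] follows, with weaker hypotheses and with uniqueness (Corollary 3.4). Integral solutions need not be strong, even when $C(t)=H$; Proposition 4.4 gives further cases in which they are. The criterion concerns solutions obeying (4), and does not characterize bare existence (Remark 1).

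Several ingredients come from earlier work. The notion of solution rests on that of Bénilan and Brezis [12,13]. Condition (2) is a local form of linear regularity [14]. Condition (3) is modelled on Moreau's retraction [1] and on the semigroup tangency conditions of viability theory [15], where the perturbation is prescribed rather than an unknown reaction. The use of the distance function and of its regularization in place of the normal cone follows Thibault [3,4]; see [16] for a parabolic problem with a convex constraint. The passage to the limit by Mazur's lemma is as in [8].

Section 2 gathers the tools. Existence and uniqueness are established in Section 3. Section 4 treats necessity and regularity, and Section 5 concludes.

## 2. Notations and preliminaries

The real Hilbert space $H$ need not be separable. We write $d(y,C)$ for the distance from $y$ to $C$, with $d(y,\emptyset)=+\infty$. For $x\in C$, the proximal normal cone $N_C(x)$ consists of the vectors $n$ for which there is $\sigma\ge0$ with $\langle n,c-x\rangle\le\sigma\|c-x\|^2$ for all $c\in C$. It is empty if $x\notin C$.

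**Definition 1:** Let $r>0$. A closed set $C$ is *$r$-prox-regular* if the nearest point map $P_C$ is well defined, single-valued and continuous on $\{y:d(y,C)<r\}$.

**Proposition 2.1 [17]:** *If $C$ is $r$-prox-regular, then*

$$
\langle n,c-x\rangle\le\frac{\|n\|}{2r}\|c-x\|^2\qquad\text{for }x,c\in C,\ n\in N_C(x).\tag{5}
$$

*Moreover, $y-P_Cy\in N_C(P_Cy)$ when $d(y,C)<r$, and $P_C$ is $2$-Lipschitz on $\{y:d(y,C)\le r/2\}$.*

We need (5) at points outside $C$ as well.

**Lemma 2.2:** *If $C$ is $r$-prox-regular, $x\in C$ and $n\in N_C(x)$, then*

$$
\langle n,y-x\rangle\le\|n\|\Big(d(y,C)+\frac{\|y-x\|^2}{2r}\Big)\qquad\text{for all }y\in H.\tag{6}
$$

**Proof:** We may take $\|n\|=1$. By (5), $d(x+rn,C)\ge r$. Hence

$$
r-d(y,C)\le\|y-x-rn\|\le\frac{r^2+\|y-x-rn\|^2}{2r}=r-\langle n,y-x\rangle+\frac{\|y-x\|^2}{2r}.\qquad\square
$$

Let $A$ be maximal monotone. The set $D=\overline{\operatorname{dom}A}$ is closed and convex. Given $f\in L^1(s,T;H)$, a continuous map $u:[s,T]\to D$ is an *integral solution* of $\dot u+Au\ni f$ if

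$$
\tfrac12\|u(t)-y\|^2\le\tfrac12\|u(t')-y\|^2+\int_{t'}^t\langle f-y^*,u-y\rangle\tag{7}
$$

whenever $s\le t'\le t\le T$ and $y^*\in Ay$. These are the weak solutions of [13]. A *strong solution* of a differential inclusion on $[s,T]$ is a continuous map which is absolutely continuous on compact subintervals of $(s,T)$ and satisfies the inclusion almost everywhere.

**Proposition 2.3 [13, Chapters II and III]:**

(i) *Each initial value in $D$ determines a unique integral solution. For $f=0$, these solutions define a strongly continuous semigroup $S(\cdot)$ of non-expansive maps on $D$.*

(ii) *Integral solutions $u_1,u_2$ with right-hand sides $f_1,f_2$ satisfy, for $t'\le t$,*

$$
\tfrac12\|u_1(t)-u_2(t)\|^2\le\tfrac12\|u_1(t')-u_2(t')\|^2+\int_{t'}^t\langle f_1-f_2,u_1-u_2\rangle,\tag{8}
$$

$$
\|u_1(t)-u_2(t)\|\le\|u_1(t')-u_2(t')\|+\int_{t'}^t\|f_1-f_2\|.\tag{9}
$$

(iii) *The strong solutions of $\dot u+Au\ni f$ are exactly the integral solutions that are absolutely continuous on compact subintervals of $(s,T)$.*

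(iv) *For $y\in\operatorname{dom}A$, one has $\|S(h)y-y\|\le h\|A^0y\|$ and $(S(h)y-y)/h\to-A^0y$ as $h\downarrow0$. On $\operatorname{dom}A$, the map $A^0$ is the pointwise limit of the Yosida approximations, which are Lipschitz continuous.*

(v) *Every integral solution is strong if $\dim H<\infty$. The same holds if $f\in L^2(s,T;H)$ and $A=\partial\varphi$ with $\varphi$ proper, convex and lower semicontinuous.*

We call $\phi:[a,b]\to\mathbb R$ *upper absolutely continuous* if, for some integrable $q\ge0$, one has $\phi(t)-\phi(t')\le\int_{t'}^tq$ for all $t'\le t$.

**Lemma 2.4:** *Such a function is differentiable a.e., $\phi'$ is integrable, $\phi'\le q$ a.e., and $\phi(t)-\phi(t')\le\int_{t'}^t\phi'$ for $t'\le t$. If, for some $\lambda>0$, one has $\phi(a)\le\lambda$ and $\phi'\le0$ a.e. on $\{\lambda<\phi<2\lambda\}$, then $\phi\le\lambda$ on $[a,b]$.*

**Proof:** The first assertion is Lebesgue's theorem for the non-decreasing function $\int_a^tq-\phi(t)$. For the second, put $\hat\phi:=\min\{\max\{\phi,\lambda\},2\lambda\}$, which is also upper absolutely continuous. At almost every point, either $\lambda<\phi<2\lambda$ and $\hat\phi'=\phi'\le0$, or $\hat\phi$ attains an extremum and $\hat\phi'=0$. Thus $\hat\phi\le\hat\phi(a)=\lambda$. $\square$

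Besides the linear Gronwall inequality, we use its standard quadratic form. If $w\ge0$ is continuous and $w(t)^2\le w(s)^2+2\int_s^t(aw^2+bw)$ for all $t\ge s$, with $a,b\ge0$ integrable, then $w(t)\le(w(s)+\int_s^tb)\exp(\int_s^ta)$.

## 3. Existence and uniqueness of solutions

Fix $T,r>0$ and recall that $E(t)=C(t)\cap D$. The first two assumptions below are in force in the rest of the paper.

**Assumption 1:** $A:H\rightrightarrows H$ is maximal monotone.

**Assumption 2:** All the sets $C(t)$, $t\in[0,T]$, are non-empty and $r$-prox-regular. For each $y\in H$, the function $t\mapsto d(y,C(t))$ is right-continuous on $[0,T)$.

**Assumption 3:** Condition (2) holds for some $\kappa\ge1$ and $\delta>0$.

**Assumption 4:** Condition (3) holds for some $\rho\in L^1(0,T;\mathbb R_+)$.

Assumption 3 holds with $\kappa=1$ if $C(t)\subset D$ for all $t$, and in particular if $A$ is densely defined.

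**Definition 2:** An *integral solution* of (1) is a continuous map $x:[s,T]\to H$, with $x(s)=x_s$ and $x(t)\in E(t)$ for all $t$, which is an integral solution of $\dot x+Ax\ni g-n$ for some $n\in L^1(s,T;H)$ such that $n(t)\in N_{C(t)}(x(t))$ a.e. Any such $n$ is called a *reaction* of $x$.

**Lemma 3.1:** *Let Assumptions 1 and 2 hold.*

(i) *If $t<T$ and $d(y,C(t))<r$, then $P_{C(\tau)}y\to P_{C(t)}y$ as $\tau\downarrow t$.*

(ii) *Let $u$ be an integral solution of $\dot u+Au\ni g-n$ on $[s,T]$, where $\|n\|\le K\|g\|+\gamma(1+\|u\|)$ with $K\ge0$ and $\gamma\in L^1(0,T;\mathbb R_+)$. Then*

$$
1+\|u(t)\|\le c\Big(1+\|u(s)\|+\int_s^t\|g\|\Big),\tag{10}
$$

*where $c$ depends only on $A$, $T$, $K$ and $\|\gamma\|_{L^1}$.*

(iii) *Integral solutions $x_1,x_2$ of (1), with forcing terms $g_1,g_2$ and reactions $n_1,n_2$, satisfy*

$$
\|x_1(t)-x_2(t)\|\le\Big(\|x_1(s)-x_2(s)\|+\int_s^t\|g_1-g_2\|\Big)\exp\int_s^t\frac{\|n_1\|+\|n_2\|}{2r}.\tag{11}
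$$

**Proof:** (i) Put $p_\tau=P_{C(\tau)}y$ and $d_\tau=d(y,C(\tau))$. Expanding $\|y-p_t\|^2$ around $p_\tau$ and using (6), we find

$$
d_t^2\ge d_\tau^2-2d_\tau\,d(p_t,C(\tau))+(1-d_\tau/r)\|p_t-p_\tau\|^2 .
$$

By Assumption 2, $d_\tau\to d_t<r$ and $d(p_t,C(\tau))\to0$. Thus $p_\tau\to p_t$.

(ii) Fix $y^*\in Ay$. Comparing $u$ with the constant solution $y$ in (9) gives

$$
\|u(t)\|\le\|u(s)\|+2\|y\|+T\|y^*\|+(1+K)\int_s^t\|g\|+\int_s^t\gamma(1+\|u\|),
$$

and Gronwall's inequality applies.

(iii) By (5), $\langle n_2-n_1,x_1-x_2\rangle\le\frac{\|n_1\|+\|n_2\|}{2r}\|x_1-x_2\|^2$. Insert this in (8) and use the quadratic Gronwall inequality. $\square$

We can now state the existence theorem. In its proof $A$ is left unchanged, and the normal cone is replaced by a saturated penalty.

**Theorem 3.2:** *Let Assumptions 1–4 hold. For every $s\in[0,T)$, $x_s\in E(s)$ and $g\in L^1(0,T;H)$, problem (1) has a unique integral solution. This solution has a reaction satisfying (4).*

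**Proof:** Uniqueness follows from (11). For existence we may take $s=0$. By (3), all the sets $E(t)$ are then non-empty. Put

$$
\mu(t,y):=\|g(t)\|+\rho(t)(1+\|y\|),\qquad \kappa_\lambda:=\frac{1+2\lambda}{1/\kappa-4\lambda/r}.
$$

We only consider $\lambda>0$ so small that $2\lambda\le\delta$, $6\lambda\le r$ and $0<\kappa_\lambda\le2\kappa$. Note that $\kappa_\lambda\to\kappa$ as $\lambda\downarrow0$.

*Step 1: the approximate problem.* Let $\chi_\lambda(\sigma):=\min\{\kappa\sigma/\lambda,\,1,\,(3-\sigma/\lambda)^+\}$ for $\sigma\ge0$. Define

$$
G_\lambda(t,y):=\chi_\lambda\big(d(y,C(t))\big)\,\frac{y-P_{C(t)}y}{d(y,C(t))}\quad\text{if }0<d(y,C(t))<3\lambda,
$$

and $G_\lambda(t,y):=0$ otherwise. Then $\|G_\lambda(t,y)\|=\chi_\lambda(d(y,C(t)))\le1$.

The map $G_\lambda(t,\cdot)$ is Lipschitz on $H$, uniformly in $t$. For two points within distance $r/2$ of $C(t)$, this follows from Proposition 2.1, because $\chi_\lambda(\sigma)/\sigma$ is bounded and Lipschitz. If one of the points is farther away, then $G_\lambda$ vanishes there, and it suffices to use the Lipschitz continuity of $\|G_\lambda(t,\cdot)\|$. By Lemma 3.1(i), $t\mapsto G_\lambda(t,u(t))$ is right-continuous, hence strongly measurable, for each continuous $u$.

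Consider

$$
\dot x_\lambda+Ax_\lambda\ni g-n_\lambda,\qquad n_\lambda(t):=\kappa_\lambda\,\mu(t,x_\lambda(t))\,G_\lambda(t,x_\lambda(t)),\qquad x_\lambda(0)=x_0.\tag{12}
$$

By (10), there is $R$ such that $\|u\|\le R$ for every integral solution of $\dot u+Au\ni g-n$ with $u(0)=x_0$ and $\|n\|\le2\kappa\mu(\cdot,u)$. Replace $\|y\|$ by $\min\{\|y\|,R\}$ in the definition of $\mu$. The right-hand side of (12) then becomes Lipschitz in the state, with an integrable constant $L(t)$. By (9), the associated Picard map is a contraction of $C([0,T];H)$ for the norm $\sup_t e^{-2\int_0^tL}\|u(t)\|$. Its fixed point is bounded by $R$, so the truncation is inactive. We obtain an integral solution of (12) with

$$
\|x_\lambda\|\le R,\qquad \|n_\lambda\|\le m:=1+2\kappa\big(\|g\|+(1+R)\rho\big)\in L^1(0,T).\tag{13}
$$

*Step 2: the function $\phi(t):=d(x_\lambda(t),E(t))$ satisfies $\phi\le\lambda$.* Given $e\in E(t)$ and $\tau\ge t$, put

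$$
e(\tau):=S(\tau-t)e,\qquad \psi(\tau):=\|x_\lambda(\tau)-e(\tau)\|,\qquad \varepsilon(\tau):=(1+\|e\|)\int_t^\tau\rho .
$$

By (3), $d(e(\tau),E(\tau))\le\varepsilon(\tau)$. Together with (9), this gives

$$
\phi(\tau)-\varepsilon(\tau)\le\psi(\tau)\le\|x_\lambda(t)-e\|+\int_t^\tau(\|g\|+m).\tag{14}
$$

The choice $t=0$, $e=x_0$ shows that $\phi$ is bounded. For general $t$, letting $\|x_\lambda(t)-e\|\to\phi(t)$ yields

$$
\phi(\tau)-\phi(t)\le\int_t^\tau\big(\|g\|+m+(1+R+\sup\phi)\rho\big).
$$

So $\phi$ is upper absolutely continuous.

Let $t\in(0,T)$ be a point of differentiability of $\phi$ and a Lebesgue point of $\|g\|$, $\rho$ and $\|n_\lambda\|$, such that $\lambda<\phi(t)<2\lambda$. Since $x_\lambda(t)\in D$, condition (2) gives

$$
\lambda/\kappa<\phi(t)/\kappa\le d(x_\lambda(t),C(t))\le\phi(t)<2\lambda.
$$

Therefore $\|n_\lambda(t)\|=\kappa_\lambda\mu(t,x_\lambda(t))$.

For small $h>0$, choose $e=e_h\in E(t)$ with $\|x_\lambda(t)-e\|\le\phi(t)+h^2$. The terms $o(1)$ below tend to zero with $h$, uniformly in $\tau\in[t,t+h]$. We have $\varepsilon(\tau)=o(1)$, and $\psi(\tau)=\phi(t)+o(1)$ by (14) and the continuity of $\phi$ at $t$. Put $p(\tau):=P_{C(\tau)}x_\lambda(\tau)$. Assumption 2 gives

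$$
\|x_\lambda(\tau)-p(\tau)\|=d(x_\lambda(t),C(t))+o(1),
$$

and hence $\|e(\tau)-p(\tau)\|\le2\phi(t)+o(1)$. The vector $n_\lambda(\tau)$ is a non-negative multiple of $x_\lambda(\tau)-p(\tau)$, so it is normal to $C(\tau)$ at $p(\tau)$. By (6),

$$
\begin{aligned}
\langle n_\lambda(\tau),x_\lambda(\tau)-e(\tau)\rangle&=\|n_\lambda(\tau)\|\,\|x_\lambda(\tau)-p(\tau)\|-\langle n_\lambda(\tau),e(\tau)-p(\tau)\rangle\\
&\ge\|n_\lambda(\tau)\|\Big(\frac{\phi(t)}{\kappa}-\frac{2\phi(t)^2}{r}+o(1)\Big).
\end{aligned}
$$

Apply (8) to $x_\lambda$ and $e(\cdot)$ on $[t,t+h]$, and divide by $\frac12(\psi(t+h)+\psi(t))=\phi(t)+o(1)$. This gives

$$
\psi(t+h)\le\psi(t)+h\Big(\|g(t)\|-\|n_\lambda(t)\|\Big(\frac1\kappa-\frac{4\lambda}r\Big)\Big)+o(h).
$$

Since $\phi(t+h)\le\psi(t+h)+\varepsilon(t+h)$ and $\psi(t)\le\phi(t)+h^2$, it follows that

$$
\phi'(t)\le\|g(t)\|+\rho(t)\big(1+\|x_\lambda(t)\|+2\lambda\big)-(1+2\lambda)\mu(t,x_\lambda(t))\le0.
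$$

As $\phi(0)=0$, Lemma 2.4 gives $\phi\le\lambda$.

*Step 3: convergence.* Let $p_\lambda(t):=P_{C(t)}x_\lambda(t)$. Then $\|x_\lambda-p_\lambda\|\le\lambda$ and $\langle n_\lambda,p_\lambda-x_\lambda\rangle\le0$. Hence (6) gives, for all $y\in H$,

$$
\langle n_\lambda(t),y-x_\lambda(t)\rangle\le m(t)\Big(d(y,C(t))+\frac{\|y-x_\lambda(t)\|^2+\lambda^2}{r}\Big).\tag{15}
$$

Take $y=x_\nu(t)$ and add the inequality with $\lambda$ and $\nu$ interchanged. By (8), and since $\lambda,\nu\le r$,

$$
\|x_\lambda(t)-x_\nu(t)\|^2\le4\int_0^tm\Big(\lambda+\nu+\frac{\|x_\lambda-x_\nu\|^2}{r}\Big).
$$

Gronwall's inequality yields $\|x_\lambda-x_\nu\|_\infty^2\le4(\lambda+\nu)\|m\|_{L^1}e^{4\|m\|_{L^1}/r}$. Thus $x_\lambda$ converges uniformly to a continuous map $x$. By Step 2, $x(t)\in E(t)$ for every $t$.

*Step 4: the reaction.* The family $(n_\lambda/m)$ is bounded in $L^2(0,T;H)$, so it converges weakly along some sequence $\lambda_j\downarrow0$. By Mazur's lemma, there are $\tilde n_k\in\operatorname{co}\{n_{\lambda_j}:j\ge k\}$ converging a.e. to a map $n$. By (13), they also converge in $L^1$.

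Fix $y^*\in Ay$ and $t'\le t$. Inequality (7) for $x_{\lambda_j}$, the uniform convergence and (13) give

$$
\tfrac12\|x(t)-y\|^2\le\tfrac12\|x(t')-y\|^2+\int_{t'}^t\langle g-n_{\lambda_j}-y^*,x-y\rangle+o(1)\qquad(j\to\infty).
$$

Taking convex combinations and passing to the limit, we see that $x$ is an integral solution of $\dot x+Ax\ni g-n$. In the same way, (15) gives, for a.e. $t$,

$$
\langle n(t),c-x(t)\rangle\le\frac{m(t)}r\|c-x(t)\|^2\qquad\text{for all }c\in C(t).
$$

Hence $n(t)\in N_{C(t)}(x(t))$. Finally, $\|n(t)\|\le\limsup_j\|n_{\lambda_j}(t)\|\le\kappa\mu(t,x(t))$ a.e., which is (4). $\square$

Estimate (11) does not settle uniqueness among strong solutions, the class containing the solutions of [8]. For a strong solution $z$, one only knows that $g-\dot z=a+b$ with $a\in Az$ and $b\in N_{C(\cdot)}(z)$. The two terms may be large and cancel each other, so the factor $\|b\|$ in (5) need not be integrable. A density argument overcomes this difficulty.

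**Theorem 3.3:** *Let Assumptions 1–4 hold, and let $s\in[0,T)$, $x_s\in E(s)$ and $g\in L^1(0,T;H)$. Every strong solution of (1) coincides with the integral solution. In particular, there is at most one strong solution.*

**Proof:** Let $z$ be a strong solution and $x$ the integral solution. For each $t<T$ with $z(t)\in E(t)$, let $u_t$ be the integral solution on $[t,T]$ starting from $z(t)$. Since $z$ is bounded, (4) and (10) provide a single $m\in L^1(0,T)$ dominating reactions of $x$ and of all the $u_t$.

Fix $s<t_0<t_1<T$. Let $J$ be the set of points of $(t_0,t_1)$ at which $z$ is differentiable and satisfies the inclusion. For $\sigma\in J$ we have $z(\sigma)\in E(\sigma)$, and we choose

$$
a(\sigma)\in Az(\sigma),\qquad b(\sigma)\in N_{C(\sigma)}(z(\sigma)),\qquad a(\sigma)+b(\sigma)=g(\sigma)-\dot z(\sigma).
$$

No measurability of $a$ or $b$ is assumed. For $k\in\mathbb N$, put

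$$
J_k:=\{\sigma\in J:\|a(\sigma)\|\le k,\ \|b(\sigma)\|\le k\},\qquad q_k:=\|g\|+m+k+\|\dot z\|\in L^1(t_0,t_1).
$$

Let $\hat J_k\supset J_k$ be a measurable hull of $J_k$, so that every measurable subset of $\hat J_k\setminus J_k$ is negligible.

*Step 1: comparison of $z$ with $u_t$.* Fix $t\in J_k$. Write $u=u_t$, let $n$ be its reaction, and put $\psi:=\|u-z\|$. Comparing $u$ with the constant solution $z(\sigma)$ in (9), we get

$$
\psi(\tau)\le\psi(\sigma)+\int_\sigma^\tau q_k\qquad\text{for }\sigma\in J_k,\ t\le\sigma\le\tau\le t_1.\tag{16}
$$

For $\tau\in[t,t_1]$, define

$$
\bar\psi(\tau):=\inf\Big\{\psi(\sigma)+\int_\sigma^\tau q_k:\ \sigma\in J_k\cap[t,\tau]\Big\}.
$$

By (16), $\psi\le\bar\psi$, with equality on $J_k\cap[t,t_1]$. In particular $\bar\psi(t)=0$. By its definition, $\bar\psi$ is upper absolutely continuous with $\bar\psi'\le q_k$ a.e.

For almost every $\sigma\in J_k\cap(t,t_1)$, inequality (7) with $y=z(\sigma)$ and $y^*=a(\sigma)$ gives

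$$
\tfrac12\|u(\sigma+h)-z(\sigma)\|^2\le\tfrac12\psi(\sigma)^2+h\langle g(\sigma)-n(\sigma)-a(\sigma),u(\sigma)-z(\sigma)\rangle+o(h)
$$

as $h\downarrow0$. Using the differentiability of $z$ at $\sigma$, the continuity of $u$, and then (5), we obtain

$$
\begin{aligned}
\tfrac12\psi(\sigma+h)^2-\tfrac12\psi(\sigma)^2&\le h\langle b(\sigma)-n(\sigma),u(\sigma)-z(\sigma)\rangle+o(h)\\
&\le h\,\frac{k+m(\sigma)}{2r}\,\psi(\sigma)^2+o(h).
\end{aligned}
$$

All but countably many points of $J_k$ are accumulation points of $J_k$ from the right. Letting $h\downarrow0$ with $\sigma+h\in J_k$, we deduce

$$
\bar\psi'(\sigma)\le\frac{k+m(\sigma)}{2r}\,\bar\psi(\sigma)\tag{17}
$$

for almost every $\sigma\in J_k\cap(t,t_1)$. (If $\bar\psi(\sigma)=0$, then $\sigma$ is a minimum point and $\bar\psi'(\sigma)=0$.) Both sides of (17) are measurable, so (17) holds a.e. on $\hat J_k\cap(t,t_1)$. Lemma 2.4 now gives

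$$
\bar\psi(\tau)\le\int_{[t,\tau]\setminus\hat J_k}q_k+\int_t^\tau\frac{k+m}{2r}\,\bar\psi .
$$

By Gronwall's inequality, $\psi(t+h)\le c_k\int_{[t,t+h]\setminus\hat J_k}q_k$ for a constant $c_k$. By Lebesgue's differentiation theorem, this integral is $o(h)$ for almost every $t\in\hat J_k$. Since $J=\bigcup_kJ_k$, we conclude that

$$
\|u_t(t+h)-z(t+h)\|=o(h)\qquad\text{for a.e. }t\in(t_0,t_1).\tag{18}
$$

*Step 2: integrability of $A^0z$.* By (9) and (18), for a.e. $t$,

$$
\|S(h)z(t)-z(t)\|\le\int_t^{t+h}(\|g\|+m+\|\dot z\|)+o(h).
$$

Proposition 2.3(iv) shows that $A^0z(\cdot)$ is strongly measurable and that $\|A^0z\|\le\|g\|+m+\|\dot z\|$ a.e. Thus $f:=\dot z+A^0z$ is integrable on $[t_0,t_1]$, and $z$ is an integral solution of $\dot z+Az\ni f$ there. By (9), $\phi:=\|z-x\|$ is upper absolutely continuous on $[t_0,t_1]$.

*Step 3: conclusion.* By (18), and by (11) applied to $u_t$ and $x$,

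$$
\phi(t+h)\le\phi(t)\exp\Big(\frac1r\int_t^{t+h}m\Big)+o(h)\qquad\text{for a.e. }t\in(t_0,t_1).
$$

So $\phi'\le m\phi/r$ a.e. Lemma 2.4 and Gronwall's inequality give $\phi(t_1)\le\phi(t_0)e^{\|m\|_{L^1}/r}$. Letting $t_0\downarrow s$, we get $\phi(t_1)=0$. As $t_1$ is arbitrary and $\phi$ is continuous, $z=x$. $\square$

The next result contains the main theorem of [8].

**Corollary 3.4:** *Let Assumptions 1–3 hold. Suppose that*

(i) *there is a non-decreasing absolutely continuous function $v$, with $v(0)=0$, such that $d(y,E(t))\le v(t)-v(s)$ for all $s\le t$ and $y\in E(s)$;*

(ii) *there is $\alpha\in L^1(0,T;\mathbb R_+)$ such that, for a.e. $t$, one has $E(t)\subset\operatorname{dom}A$ and $\|A^0y\|\le\alpha(t)(1+\|y\|)$ on $E(t)$.*

*Then Assumption 4 holds. For every $x_0\in E(0)$ and $g\in L^1(0,T;H)$, problem (1) has exactly one absolutely continuous solution on $[0,T]$.*

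**Proof:** Let $s<t$ and $y\in E(s)$. Choose $\tau\in(s,t)$ at which (ii) holds and $(t-s)\alpha(\tau)\le\int_s^t\alpha$. For $e\in E(\tau)$, Proposition 2.3 gives

$$
\|S(t-s)y-y\|\le2\|y-e\|+(t-s)\|A^0e\|.
$$

Letting $\|y-e\|\to d(y,E(\tau))$, we obtain

$$
\|S(t-s)y-y\|\le2\big(v(t)-v(s)\big)+\big(1+\|y\|+v(T)\big)\int_s^t\alpha.\tag{19}
$$

With (i), this proves (3) for $\rho=3\dot v+(1+v(T))\alpha$. By (9), the integral solution satisfies

$$
\|x(t)-x(s)\|\le\int_s^t\|g-n\|+\|S(t-s)x(s)-x(s)\|.
$$

By (19), it is absolutely continuous, hence strong by Proposition 2.3(iii). Uniqueness follows from Theorem 3.3. $\square$

Under the hypotheses of [8, Theorem 3.2], one has $E(t)=C(t)$, so the corollary applies with $\kappa=1$. In the next two examples those hypotheses fail.

**Example 3.5:** Let $A$ be an unbounded, single-valued, linear maximal monotone operator, such as that of the heat or wave equation. Then $D=H$. Let $w_1,\dots,w_N\in\operatorname{dom}A^*$ be orthonormal and put $Ly:=(\langle y,w_i\rangle)_{i\le N}$. Let $K(t)\subset\mathbb R^N$ be non-empty $r$-prox-regular sets whose Hausdorff distances satisfy $d_H(K(s),K(t))\le v(t)-v(s)$ for $s\le t$, with $v$ absolutely continuous. Set

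$$
C(t):=\{y\in H:Ly\in K(t)\}.
$$

Identifying $H$ with $\mathbb R^N\times\ker L$, we have $C(t)=K(t)\times\ker L$ and $d(y,C(t))=d(Ly,K(t))$. Hence Assumptions 1–3 hold. Moreover,

$$
|\langle S(h)y-y,w_i\rangle|=\Big|\int_0^h\langle S(\tau)y,A^*w_i\rangle\,d\tau\Big|\le h\|A^*w_i\|\,\|y\|.
$$

So Assumption 4 holds with $\rho=\dot v+(\sum_i\|A^*w_i\|^2)^{1/2}$.

On the other hand, no $C(t)$ is contained in $\operatorname{dom}A$. Otherwise this dense subspace would contain the closed finite-codimensional subspace $\ker L$. It would then equal $H$, and $A$ would be bounded by the closed graph theorem.

**Example 3.6:** Let $\Omega\subset\mathbb R^N$ be open and bounded, $H=L^2(\Omega)$, and $A=-\Delta$ with Dirichlet conditions. Take $\zeta_1,\zeta_2\in W^{1,2}(0,T;H)\cap L^2(0,T;\operatorname{dom}A)$ with $\|(\zeta_1(t)-\zeta_2(t))^+\|\ge2r$ for all $t$, and set

$$
C(t):=\{y\in H:y\ge\zeta_1(t)\}\cup\{y\in H:y\le\zeta_2(t)\}.
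$$

The two pieces are closed, convex and at least $2r$ apart, so $C(t)$ is $r$-prox-regular. Assumptions 1–3 hold. Since the heat semigroup preserves order, $y\ge\zeta_1(s)$ implies

$$
d(S(t-s)y,C(t))\le\|\zeta_1(t)-S(t-s)\zeta_1(s)\|\le\int_s^t\|\dot\zeta_1+A\zeta_1\|.
$$

The second piece is treated in the same way, so Assumption 4 holds with $\rho\in L^2(0,T)$. By Theorems 3.2 and 3.3 and Proposition 2.3(v), there is a unique strong solution for all $x_0\in C(0)$ and $g\in L^2(0,T;H)$. In contrast with [8, Example 3.4], no bound on $\|\Delta y\|$ is built into the constraint.

## 4. Necessity of the assumptions and some regular properties of solutions

We now assume only Assumptions 1 and 2, and consider the following solvability property.

**(S)** There are $K\ge1$ and $\gamma\in L^1(0,T;\mathbb R_+)$ such that, for every $s\in[0,T)$, every $x_s\in E(s)$ and every *constant* $g\in H$, problem (1) has an integral solution with a reaction satisfying
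$$\|n(t)\|\le K\|g\|+\gamma(t)(1+\|x(t)\|)\quad\text{a.e.}$$

**Lemma 4.1:** *Property (S) implies Assumption 4.*

**Proof:** Let $x$ be the solution given by (S) for $g=0$. By (9) and (10),

$$
d(S(t-s)x_s,E(t))\le\|S(t-s)x_s-x(t)\|\le\int_s^t\|n\|\le c\,(1+\|x_s\|)\int_s^t\gamma.\qquad\square
$$

The error bound will be obtained by applying a large force during a short time. For $s<T$ with $E(s)\ne\emptyset$, define

$$
\ell_s(y):=\liminf_{\tau\downarrow s}d(y,E(\tau)).
$$

Under (S), Lemma 4.1 and the strong continuity of $S(\cdot)$ give $\ell_s(y)\le d(y,E(s))$. Thus $\ell_s$ is finite and $1$-Lipschitz.

**Lemma 4.2:** *If (S) holds, $s<T$ and $E(s)\neq\emptyset$, then*

$$
\ell_s(y)\le K\Big(d(y,C(s))+\frac{\ell_s(y)^2}{2r}\Big)\qquad\text{for all }y\in D.\tag{20}
$$

**Proof:** By continuity we may suppose that $y\in\operatorname{dom}A$. We may also suppose that $\ell:=\ell_s(y)>0$. Choose $s_j\in(s,T)$ and $e_j\in E(s_j)$ with $s_j\to s$ and $\|e_j-y\|\to\ell$. Then choose $0<h_j\le1/j$ so small that $I_j:=[s_j,s_j+h_j]\subset[0,T]$ and $\|S(h)e_j-e_j\|\le1/j$ for $h\le h_j$.

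Fix $\theta>0$. Let $u_j$ be the solution given by (S) which starts from $e_j$ at time $s_j$, with forcing term $g_j:=\theta(y-e_j)/h_j$. Denote its reaction by $n_j$. Since $\int_{I_j}\|g_j\|\to\theta\ell$, estimate (10) bounds $u_j$ on $I_j$ uniformly in $j$. Therefore (S) and (9) give, as $j\to\infty$,

$$
\int_{I_j}\|n_j\|\le K\theta\ell+o(1),\qquad \sup_{I_j}\|u_j-e_j\|\le(1+K)\theta\ell+o(1).
$$

It follows that

$$
\int_{I_j}\langle g_j-A^0y,u_j-y\rangle\le-\theta\ell^2+(1+K)\theta^2\ell^2+o(1).
$$

By (6) and Assumption 2, we also have

$$
\int_{I_j}\langle n_j,y-u_j\rangle\le K\theta\ell\Big(d(y,C(s))+\frac{\ell^2(1+(1+K)\theta)^2}{2r}\Big)+o(1).
$$

By (7), the sum of these two integrals is at least

$$
\tfrac12\|u_j(s_j+h_j)-y\|^2-\tfrac12\|e_j-y\|^2.
$$

This quantity has a non-negative lower limit, because $u_j(s_j+h_j)\in E(s_j+h_j)$. Let $j\to\infty$, divide by $\theta\ell$, and let $\theta\downarrow0$ to obtain (20). $\square$

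**Theorem 4.3:** *Let Assumptions 1 and 2 hold. Then (S) holds if and only if Assumptions 3 and 4 hold. More precisely, Assumptions 3 and 4 imply (S) with $K=\kappa$, and (S) implies Assumption 3 for every $\kappa>K$.*

**Proof:** The first implication is contained in Theorem 3.2. Suppose that (S) holds. By Lemma 4.1, only (2) remains to be proved. Fix $\kappa>K$ and choose $\delta>0$ with

$$
\frac{K\delta}{2r}\le1-\frac K\kappa,\qquad \delta\le\frac r{2\kappa}.
$$

Let $s<T$. If $E(s)=\emptyset$, there is nothing to prove. Otherwise (20) gives

$$
\ell_s(y)\le\kappa\,d(y,C(s))\qquad\text{for all }y\in D\text{ with }\ell_s(y)<\delta.\tag{21}
$$

Let $y\in D$ with $d(y,E(s))<\delta$, and put $\ell:=\ell_s(y)<\delta$. In view of (21), it suffices to show that $d(y,E(s))\le\ell$.

Choose $s_j\downarrow s$ and $e_j\in E(s_j)$ with $\|e_j-y\|\to\ell$. Along a subsequence, $e_j$ converges weakly to some $e\in D$, and $\|e_j-e\|$ converges to some $\eta\ge0$. Then

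$$
\|y-e\|^2+\eta^2=\ell^2,\qquad \ell_s(e)\le\eta<\delta.
$$

By Assumption 2, $\beta:=d(e,C(s))=\lim_j d(e,C(s_j))\le\eta<r$. By Lemma 3.1(i), $p_j:=P_{C(s_j)}e$ converges strongly to $P_{C(s)}e$. Inequality (5) gives

$$
\langle e-p_j,e_j-p_j\rangle\le\frac{\|e-p_j\|}{2r}\|e_j-p_j\|^2.
$$

In the limit, $\beta^2\le\frac\beta{2r}(\eta^2+\beta^2)$, and hence $\beta\le\eta^2/r$. Applying (21) at $e$, we get

$$
\ell\le\|y-e\|+\ell_s(e)\le\|y-e\|+\kappa\eta^2/r .
$$

Consequently,

$$
\eta^2=(\ell-\|y-e\|)(\ell+\|y-e\|)\le\frac{2\kappa\ell}{r}\,\eta^2 .
$$

Since $2\kappa\ell<r$, we have $\eta=0$, and so $\beta=0$. Thus $e\in E(s)$ and $\|y-e\|=\ell$, as required. $\square$

We next give three further situations in which the solution satisfies (1) almost everywhere.

**Proposition 4.4:** *Let Assumptions 1–4 hold, and let $s=0$, $x_0\in E(0)$ and $g\in L^1(0,T;H)$. The integral solution of (1) is its unique strong solution in each of the following cases:*

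(i) *$H$ is finite-dimensional;*

(ii) *$A$ is the subdifferential of a proper, convex, lower semicontinuous function, and $g$, $\rho$ are square integrable;*

(iii) *$C(t)\equiv C$, the map $g$ has bounded variation, and $x_0\in C\cap\operatorname{dom}A$.*

*In case (iii), the solution is Lipschitz continuous.*

**Proof:** Uniqueness follows from Theorem 3.3. Cases (i) and (ii) follow from (4) and Proposition 2.3(v).

In case (iii), let $0<h\le T$. Some interval of length $h$ in $[0,T]$ satisfies $\int\rho\le2h\|\rho\|_{L^1}/T$. Since $E(t)$ does not depend on $t$, condition (3) therefore holds with a constant in place of $\rho$. By Theorem 3.2, $x$ has a bounded reaction $n$, and (9) gives

$$
\|x(h)-x_0\|\le\int_0^h\|g-n-A^0x_0\|=O(h).
$$

Apply (11) to $x(\cdot+h)$ and $x$ on $[0,T-h]$. As $\int_0^{T-h}\|g(\tau+h)-g(\tau)\|\,d\tau=O(h)$, we obtain $\|x(t+h)-x(t)\|=O(h)$ uniformly in $t$. Proposition 2.3(iii) completes the proof. $\square$

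**Remark 1:** The following examples, with a fixed set $C$, show the scope of the criterion.

(a) Without Assumption 3, solutions may fail to exist. In the counter-example of [8], $A$ is the sum of a quarter turn of $\mathbb R^2$ and the normal cone of the unit disc. The set $C$ is the union of the discs of radius $1/2$ centred at $(0,0)$ and $(3/2,0)$. Assumption 4 holds because $\|S(h)x-x\|\le h$ on $D$. Assumption 3 fails: for $y=(\cos\theta,\sin\theta)$ and $\theta\downarrow0$, one has $d(y,C\cap D)\sim\theta$ and $d(y,C)=O(\theta^2)$. For $g=0$, no solution starts from $(1,0)$.

(b) The same is true without Assumption 4. Take $g=0$ and $C=\{x_0\}$ with $x_0\in D\setminus\operatorname{dom}A$. Assumptions 1–3 hold. An integral solution would be constant, and Proposition 2.3(iii) would then force $x_0\in\operatorname{dom}A$.

(c) Strong solutions may exist when (S) fails. In $\mathbb R^2$, let $A=\partial\varphi$ with $\varphi(\xi_1,\xi_2)=-\log\xi_1$ for $\xi_1>0$, and let $C=\{\xi_1\le\xi_2\}$. The operator $A+N_C$ is maximal monotone by [6], so (1) has a strong solution for all admissible data. However, $S(h)0=(\sqrt{2h},0)$ lies at distance $\sqrt h$ from $C$. For a fixed set, (3) would give a distance $O(h)$, as in the proof of Proposition 4.4. Hence Assumption 4 and (S) both fail.

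## 5. Conclusion

For uniformly prox-regular sets with right-continuous distance functions, conditions (2) and (3) characterize the solvability of (1), for all data, with a linearly bounded reaction. They also give uniqueness among integral and strong solutions. This extends the existence theorem of Adly and Le to constraints that are not contained in the domain of the operator, and shows that the solution in their theorem is always unique. We do not know a comparable characterization when the reaction is only required to be integrable along each trajectory.
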